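# Random Weighting Puts DP-rich Centroids on a Lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random-weighting DP-rich (RW DP-rich) procedure of Ng and Newton draws a clustering by minimizing a penalized sum of squares. Exponential weights multiply the squared distances but not the cluster sizes. We ask how many clusters such a draw has, and where they lie, when the rich-gets-richer parameter $\lambda_2$ stays fixed. For univariate densities with Weibull-type tails lighter than exponential, we prove that the tail centroids of every global minimizer become equally spaced. The spacing is $\sqrt{2\lambda_2}$ for all such densities, and the number of clusters is almost surely asymptotic to the sample range divided by $\sqrt{2\lambda_2}$. For a finite Gaussian mixture with common variance, the recommended calibration therefore gives $(2+o(1))\sqrt{\log n}$ clusters, whatever the number of components. In every dimension, unbounded support forces the number of clusters to diverge, even at local solutions. In contrast, a Gaussian sample with variance below $\lambda_2/2$ is eventually left in one cluster if the weights are omitted, or are applied to the cluster sizes as well.

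**Keywords:** DP-rich, Random weighting, Bayesian bootstrap, Number of clusters, Dirichlet process mixture, Entropy-constrained quantization.

## 1 Introduction

***Motivation.*** Random weighting replaces posterior simulation by repeated optimization (e.g., Fong et al., 2019). For clustering, Ng and Newton (2022) derived the DP-rich objective, which adds to DP-means (Kulis and Jordan, 2012) a reward for large clusters. They then randomized it by weighting each squared distance. As a result, an observation with a large weight is allocated mainly by distance, and one with a small weight mainly by cluster size. This effect does not average out as the sample grows, so the weights may create clusters of their own. How many clusters does a draw contain, and where are they?

***Related work.*** Ng and Newton (2022) proved consistency for random-weighting K-means and DP-means. Their Remark 5.1 extends the centroid limits to DP-rich when the size reward vanishes asymptotically, whereas their Section 3.7 recommends setting $\lambda_2$ to the within-cluster variance.

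Without weights, Rajkowski (2019) studied the closely related maximum a posteriori partition of a Gaussian Dirichlet process mixture (DPM). He showed that its number of clusters stays bounded for bounded data and can diverge for Exponential data. At the population level, the unweighted problem is entropy-constrained quantization (Chou et al., 1989). György et al. (2003) showed that optimal quantizers have finitely many codewords for tails lighter than Gaussian and infinitely many for heavier tails. Sullivan (1996) solved the Exponential case using lack of memory.

The DPM posterior itself is inconsistent for the number of components (Miller and Harrison, 2013). For finite location mixtures and a large enough concentration parameter, Ascolani (2026) showed that it has of order $\log n$ clusters, with a vanishing share of the data in the extra ones. None of these results gives the number or positions of the clusters under random weighting.

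***Our contribution.*** We determine both in one dimension, with exact constants. Section 3 introduces a packing and covering problem that describes the tail clusters, and shows that a lattice is its only solution. Section 4 states the resulting limit theorems. It also proves divergence in arbitrary dimension and isolates the role of the weights. The longer proofs are given in full in the supplementary material that follows Section 4.

## 2 Preliminaries

### 2.1 RW DP-rich: objective and notation

Let $y_1,y_2,\ldots$ be i.i.d. from $F_*$ on $\mathbb R^d$, and let $W_1,W_2,\ldots$ be i.i.d. standard Exponential, independent of the data. Fix $\lambda_1,\lambda_2>0$. The RW DP-rich objective (Ng and Newton, 2022, Equation 3.12) is

$$\mathscr L(\boldsymbol z,\kappa,\boldsymbol\mu)=\sum_{k=1}^{\kappa}\sum_{i:z_i=k}W_i\|y_i-\mu_k\|^2+\lambda_1\kappa-\lambda_2\sum_{k=1}^\kappa\log\Gamma(n_k),\tag{2.1}$$

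where $\boldsymbol z$ divides the first $n$ observations into $\kappa$ nonempty clusters of sizes $n_k$.

Unless stated otherwise, we consider an arbitrary global minimizer, with $\kappa_n$ clusters. We write $\langle\cdot\rangle_k$ for the plain average over the members of cluster $k$, and put

$$w_k=\langle W\rangle_k,\qquad \ell_k=\log(n/n_k).$$

Almost sure statements refer to the joint law of the pairs $\zeta_i=(y_i,W_i)$. The law of a draw given the data is denoted by $\Pi_n(\cdot\,|\,y)$.

### 2.2 Sampling model

**Assumption T.** *The dimension is $d=1$, and $F_*$ has density $e^{-V}$ with $V\in C^2(\mathbb R)$. For some $\alpha>1$ and $c_\pm>0$, we have $V''(y)\sim c_\pm|y|^{\alpha-2}$ as $y\to\pm\infty$.*

Then $V\asymp|y|^\alpha$, $|V'|\asymp|y|^{\alpha-1}$ and $V''=o(|V'|)$ at infinity. For large $|a|$, the tangent to $V$ at $a$ lies below $V$ everywhere. With $c,C$ denoting positive constants that may change from line to line, we also have

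$$\begin{aligned}V(y)&\ge V(x)-C(1+|V'(x)|)\,|y-x| &&\text{for all }x,y,\\ |V'(y)|+|V''(y)|&\le C(1+|V'(x)|)&&\text{for }|y-x|\le1.\end{aligned}\tag{2.2}$$

For large $n$, let $R_n^-<0<R_n^+$ be the two solutions of $V=\log n$. Each $\zeta_i$ has density $e^{-U}$ on $\mathbb R\times(0,\infty)$, where

$$U(y,w)=V(y)+w.$$

## 3 Methodology

Dividing the data by $\sqrt{\lambda_2}$ and the objective by $\lambda_2$ reduces (2.1) to the case $\lambda_2=1$. In this section and in the supplementary material we take $d=1$ and $\lambda_2=1$.

### 3.1 RW DP-rich: optimality conditions

Define the allocation costs

$$c_k(y,w)=w(y-\mu_k)^2+\ell_k,\qquad \Phi=\min_kc_k .$$

Parts (a) and (b) below are weighted versions of the conditions of Chou et al. (1989). Parts (c) and (d) compare the minimizer with solutions that have a cluster added or removed, as György et al. (2003) and Rajkowski (2019) do without weights.

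**Lemma 3.1 (Optimality conditions).** *Every global minimizer has the following properties.*

*(a) $\langle W(y-\mu_k)\rangle_k=0$ for every $k$.*

*(b) If $z_i=k$, then $c_k(\zeta_i)<c_j(\zeta_i)$ for all $j\ne k$.*

*(c) For every set $S$ of $m\ge1$ observations and every $x\in\mathbb R$,*
$$\frac1m\sum_{i\in S}\Phi(\zeta_i)\le\frac1m\sum_{i\in S}W_i(y_i-x)^2+\log\frac nm+\lambda_1+2 .$$

*(d) If $\kappa_n\ge2$, then $\langle\min_{j\ne k}c_j-c_k\rangle_k\ge\rho(n_k)$, where $\rho(m)\to1$ as $m\to\infty$ and $\rho_0:=\inf_m\rho(m)>0$. In particular,*
$$w_k(\mu_k-\mu_j)^2\ge\ell_k-\ell_j+\rho_0\qquad(j\ne k).\tag{3.1}$$

***Proof of Lemma 3.1.*** Part (a) is stationarity in $\mu_k$.

For (b), move observation $i$ to cluster $j$. The objective changes by $c_j(\zeta_i)-c_k(\zeta_i)$ plus a negative term, which is $\log(1-1/n_k)$ if $n_k\ge2$ and $-\lambda_1$ if $n_k=1$.

For (c), move $S$ into a new cluster centered at $x$. Removing $m_k$ members from cluster $k$ raises its penalty by at most $m_k\log n_k$. The new cluster has penalty $\lambda_1-\log\Gamma(m)\le\lambda_1-m\log m+2m$. The total change is nonnegative, which gives (c).

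For (d), delete cluster $k$ and send each member to its cheapest alternative. Since $\log\Gamma(n_j+m)-\log\Gamma(n_j)\ge m\log n_j$, we obtain the bound with
$$\rho(m)=\log m-\{\log\Gamma(m)-\lambda_1\}/m.$$
This is positive, and it tends to $1$ by Stirling's formula. Finally, (a) gives $\langle c_j-c_k\rangle_k=w_k(\mu_k-\mu_j)^2+\ell_j-\ell_k$, which proves (3.1). □

### 3.2 RW DP-rich: the limiting configuration

Near a location $a$ far in the right tail, represent cluster $k$ by the point $(\mu_k-a,\ w_k/V'(a))$. Section S.4 shows that every limit of these point sets has properties (P) and (C) below. Property (P) says that no cluster should be merged into another, and (C) says that no new cluster should be opened.

For $q=(m_q,u_q)$, write
$$t_q=m_q+u_q,\qquad F_q(x,v)=v(x-m_q)^2+t_q-x-v .$$

**Theorem 3.1 (Rigidity).** *Let $X\subset\mathbb R\times(0,\infty)$ be closed in $\mathbb R^2$, and suppose that*

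*(P) $F_q(p)\ge0$ for all $p,q\in X$;*

*(C) for every $(x,v)\in\mathbb R\times(0,\infty)$, some $q\in X$ has $F_q(x,v)\le0$.*

*Then $X=(m_0+\sqrt2\,\mathbb Z)\times\{1/\sqrt2\}$ for some $m_0\in\mathbb R$.*

***Proof of Theorem 3.1.*** Property (P) reads $t_p-t_q\le u_p(m_p-m_q)^2$, so distinct points have distinct first coordinates. By (C) at $(x,1)$, every $x$ is within distance $2$ of some $m_q$ with $t_q\le x+1$.

*Step 1: parents.* Call $q\in X\setminus\{p\}$ a *support* of $p\in X$ if $F_q(p)=0$. With $s=m_p-m_q$, this means
$$t_q=t_p-u_ps^2<t_p,\qquad u_q=s+u_p(1-s^2).\tag{3.2}$$

Fix a direction $e=(e_1,e_2)$ with $e_1+e_2<0$. For small $\varepsilon>0$, there is $q_\varepsilon\in X$ with $F_{q_\varepsilon}(p+\varepsilon e)\le0\le F_{q_\varepsilon}(p)$. The first inequality keeps $q_\varepsilon$ bounded. A limit point $q$ satisfies $F_q(p)=0$ and
$$e_1(2u_ps-1)+e_2(s^2-1)\le0 .\tag{3.3}$$
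This fails when $s=0$, so $q$ is a support of $p$.

If $u_p<1/2$, the direction $(-1,u_p)$ would give $u_p(s-1)^2+1-2u_p\le0$, which is impossible. Hence $u\ge1/2$ throughout $X$.

The direction $(0,-1)$ gives a support with $s^2\ge1$, and $u_q>0$ then forces $s\ge1$. Call a support with $s\ge1$ a *parent*. By (3.2), a parent satisfies $1/2\le u_q\le1-(s-1)^2/2$. Thus $u_q\le1$ and $s\le2$.

*Step 2: points between a parent and its child.* Let $o$ be a parent of $p$. Suppose $q\in X$ has $s_1=m_q-m_o>0$ and $s_2=m_p-m_q>0$. Applying (P) twice gives $u_p(s_1+s_2)^2=t_p-t_o\le u_ps_2^2+u_qs_1^2$, so
$$u_q\ge u_p(1+2s_2/s_1).$$
This has two consequences.

1. If $u_q\le1$, then $s_2<1$. Otherwise $s_1\le1$, and so $u_q\ge3/2$.
2. If $q$ is a support of $p$, then $s_1>1$, because $u_p+s_2/s_1\le u_q<u_p+s_2$.

The first consequence rules out two parents. Together they show that every support of $p$ other than $o$ lies to the right of $m_o+1$.

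*Step 3: successors.* For $o\in X$ with $u_o\le1$, let $o^+$ minimize $t_q$ over $\{q\in X:m_q\ge m_o+1\}$. The minimum exists by compactness. By minimality and the first consequence in Step 2, the parent of $o^+$ has first coordinate in $[m_o,m_o+1)$. Call $o$ *clean* if that parent is $o$.

Clean points exist arbitrarily far to the left. Given $t$, let $o$ be the rightmost parent of any point $p$ with $t_p\le t$, which again exists by compactness. Then $m_o\le t$ and $t_{o^+}\le t$. The parent of $o^+$ therefore cannot lie to the right of $o$, so $o$ is clean.

Now let $o$ be clean, and write $p=o^+$ and $u=u_p$. By Step 2 and minimality, $o$ is the only support of $p$. So (3.3) holds with $s=m_p-m_o$ for every admissible direction, and by continuity for $\pm(1,-1)$. This gives
$$m_p-m_o=2u,\qquad u_o=3u-4u^3 .\tag{3.4}$$
In particular, $u<1$. With $\xi=x-m_p$, expansion using (3.4) yields the identity
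$$\{(\xi+2u)^2-1\}F_p(x,v)+(1-\xi^2)F_o(x,v)=-4u(1-u^2)\xi^2 .$$
Both coefficients on the left are nonnegative for $x\in[m_o+1,m_p+1]$. By (P), $p$ is the only point of $X$ over this interval. Hence $p$ is the parent of $p^+$, and $p$ is clean too.

*Step 4: solving the recursion.* By Step 3, $X$ is a doubly infinite sequence $(m_j,u_j)$ whose consecutive terms satisfy (3.4). Write $u_j=\sin\theta_j$ with $\theta_j\in[\pi/6,\pi/2)$. Then $\sin\theta_{j-1}=\sin3\theta_j$, which in this range forces $\theta_{j-1}=\pi-3\theta_j$. Equivalently,
$$\theta_{j-1}-\pi/4=-3(\theta_j-\pi/4).$$
The only bounded doubly infinite solution is $\theta_j\equiv\pi/4$. □

## 4 Large Sample Asymptotics

We now return to general $\lambda_2>0$.

### 4.1 Asymptotic Results

**Theorem 4.1 (Lattice limit for the centroids).** *Adopt Assumption T. Almost surely, for every $\epsilon>0$ there is $M<\infty$ such that the following holds for all large $n$ and every global minimizer of (2.1). Put $J_n=[R_n^-+M,-M]\cup[M,R_n^+-M]$.*

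*(a) Every point of $J_n$ is within $\sqrt{\lambda_2/2}+\epsilon$ of a centroid.*

*(b) For every centroid in $J_n$, the distance to the next centroid on either side is within $\epsilon$ of $\sqrt{2\lambda_2}$.*

*(c) For every centroid $\mu_k\in J_n$, both*
$$\frac{w_k}{|V'(\mu_k)|}\qquad\text{and}\qquad\frac{\log(n/n_k)-V(\mu_k)}{|V'(\mu_k)|}$$
*are within $\epsilon$ of $\sqrt{\lambda_2/2}$.*

**Theorem 4.2 (Number of clusters).** *Under Assumption T, almost surely,*
$$\kappa_n\sim\frac{R_n^+-R_n^-}{\sqrt{2\lambda_2}}\sim\frac{\max_{i\le n}y_i-\min_{i\le n}y_i}{\sqrt{2\lambda_2}} .$$

Both theorems are proved in the supplementary material.

**Corollary 4.1 (Gaussian mixtures).** *Let $F_*$ be a finite mixture of univariate Gaussians with largest component variance $\sigma^2$. For every $\epsilon>0$ and almost every data sequence,*
$$\Pi_n\left(\left|\frac{\kappa_n}{\sqrt{\log n}}-\frac{2\sigma}{\sqrt{\lambda_2}}\right|>\epsilon\ \middle|\ y\right)\to0 .$$
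*In particular, the calibration $\lambda_2=\sigma^2$ gives $\kappa_n\sim2\sqrt{\log n}$.*

***Proof of Corollary 4.1.*** In each tail, one component of variance $\sigma^2$ dominates. The relative contribution of the others is exponentially small, as are its first two derivatives. Thus $V''\to\sigma^{-2}$ and $R_n^\pm\sim\pm\sigma\sqrt{2\log n}$. Apply Theorem 4.2, then Fubini's theorem and bounded convergence. □

***Comments on Assumptions of Theorems 4.1 and 4.2.*** The two theorems concern global minimizers in one dimension with fixed tuning parameters. They do not cover an estimated covariance, or a $\lambda_1$ that is recalibrated with $n$. Since $\sqrt{\log n}$ grows slowly, they should not be read as numerical approximations at moderate sample sizes.

**Remark 4.1.** By Theorem 4.1(c), a tail cluster consists of unusually heavily weighted observations, so its membership depends on the weights as well as the data. A cluster at any fixed location far enough out also keeps a positive share of the sample. Hence, for every $K$, the share outside the $K$ largest clusters stays bounded away from zero. Under the DPM posterior for a $K$-component location mixture, that share vanishes (Ascolani, 2026, Theorem 5).

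***Connection to Entropy-Constrained Quantization.*** By Stirling's formula, the size reward in (2.1) acts as an entropy penalty. The weight is then distortion side information known only to the encoder, in the sense of Martinian et al. (2008). Theorem 4.1 shows that Exponential weights erase the Gaussian threshold of György et al. (2003): the same lattice appears for $\alpha<2$, $\alpha=2$ and $\alpha>2$.

### 4.2 Role of the Random Weights

Divergence requires neither $d=1$ nor global optimality. Suppose only that no observation can lower (2.1) by opening a cluster of its own, and that singletons are centered at their observation. Then
$$W_i\|y_i-\mu_{z_i}\|^2\le\lambda_1+\lambda_2\log n\qquad(i\le n).\tag{4.1}$$
This holds at every fixed point of the coordinate descent algorithm of Ng and Newton (2022) for (2.1).

**Theorem 4.3 (Covering in any dimension).** *Let $F_*$ be any distribution on $\mathbb R^d$. Almost surely, every sequence of solutions satisfying (4.1) obeys*
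$$\limsup_{n\to\infty}\ \min_k\|x-\mu_k\|\le\sqrt{\lambda_2}\quad\text{for all }x\text{ in the support of }F_* .$$
*The number of clusters therefore diverges if the support is unbounded. If $F_*$ is a nondegenerate Gaussian, it is eventually at least $c(\log n)^{d/2}$.*

***Proof of Theorem 4.3.*** Let $p>0$ be the mass of the ball of radius $\epsilon<1$ about $x$. The probability that this ball contains no observation with weight above $(1-\epsilon)\log n$ is at most $\exp(-pn^\epsilon)$. By Borel–Cantelli and (4.1), the limit superior is at most $\epsilon+\sqrt{\lambda_2/(1-\epsilon)}$. Let $\epsilon\to0$ along a sequence, and use a countable dense set of points $x$.

In the Gaussian case, each cube of the unit grid within distance $c\sqrt{\log n}$ of the mean has mass at least $n^{-1/4}$. By the same argument and a union bound, eventually every such cube contains an observation with weight above $\frac12\log n$. That observation is within $\sqrt{3\lambda_2}$ of a centroid, and one centroid can serve only boundedly many cubes. □

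**Theorem 4.4 (One cluster when fit and size are weighted alike).** *Let $F_*=N_d(m,\sigma^2I_d)$ and $\lambda_2>2\sigma^2$. Modify (2.1) in either of two ways:*

*(a) set every $W_i=1$;*

*(b) replace $\log\Gamma(n_k)$ by $N_k\log N_k$, where $N_k=\sum_{i:z_i=k}W_i$.*

*Then almost surely, for all large $n$, every global minimizer has one cluster.*

***Proof of Theorem 4.4.*** Take $m=0$ and fix $\sigma^2<\sigma_1^2<\sigma_2^2<\lambda_2/2$. In both cases, put $N=\sum_iW_i$, let $\bar y$ be the weighted mean, and define
$$K_n(t)=\log\sum_i\frac{W_i}N e^{t'(y_i-\bar y)}.$$

The inequality $t'y\le\sigma_1^2\|t\|^2/2+\|y\|^2/(2\sigma_1^2)$ and the strong law give $K_n(t)\le\sigma_1^2\|t\|^2/2+\|t\|+C$ for large $n$. On bounded sets, the Hessian of $K_n$ converges uniformly to $\sigma^2I_d$. Also, $K_n$ and its gradient vanish at $0$. Hence eventually $K_n(t)\le\sigma_2^2\|t\|^2/2$ for all $t$.

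Jensen's inequality gives $\log(N_k/N)+t'(\mu_k-\bar y)\le K_n(t)$, so $\|\mu_k-\bar y\|^2\le2\sigma_2^2\log(N/N_k)$. Relative to a single cluster, a partition thus lowers the sum of squares by at most $2\sigma_2^2H$, where $H=\sum_kN_k\log(N/N_k)$.

In case (b), a partition with $\kappa\ge2$ raises the penalty by more than $\lambda_2H$. In case (a), Stirling's formula and $\prod_kn_k\ge n/\kappa$ show that it raises the penalty by at least $\lambda_2(H-C\kappa)$. Here $H\ge(\kappa-1)\log n$, because every cluster except the largest has $1\le n_k\le n/2$. In both cases the increase eventually exceeds $2\sigma_2^2H$. □

## Supplementary Material

This part proves Theorems 4.1 and 4.2. Assumption T holds throughout, and $\lambda_2=1$. Put
$$\Lambda=\log\log n,\quad\gamma=1-1/\alpha,\quad L(t)=\log(2+t_+),\quad L_k=L(\ell_k),\quad U_i=U(\zeta_i).$$
Note that $L_k\le C\Lambda$ for every cluster.

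### S.1 Empirical bounds

Let $N(A)=\#\{i\le n:\zeta_i\in A\}$ and $\nu(A)=nP(\zeta_1\in A)$. Consider sets $\{f>0\}$ and $\{f\ge0\}$, where $f$ lies in the span of $V(y)$ and the polynomials in $(y,w)$ of degree at most three. Let $\mathcal A_n$ consist of all intersections of at most $\log n$ such sets.

**Lemma S.1 (Uniform counts).** *Almost surely, for all large $n$, we have $\max_{i\le n}U_i\le\log n+3\Lambda$ and*
$$|N(A)-\nu(A)|\le C\{\nu(A)^{1/2}\log n+\log^2n\}\qquad(A\in\mathcal A_n),\tag{S.1}$$
$$N(U>t)\le Cn(2+t)^5e^{-t}\qquad(t\ge0).\tag{S.2}$$

***Proof of Lemma S.1.*** We have $P(U_1>t)=\int\min(e^{-V},e^{-t})\,dy\le C(1+t)e^{-t}$. Borel–Cantelli, applied to the events $U_i>\log i+3\log\log i$, gives the first claim.

For a class of sets with shatter function $S$, the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1) state that each of
$$\sup_A\frac{\nu(A)-N(A)}{\nu(A)^{1/2}}\qquad\text{and}\qquad\sup_A\frac{N(A)-\nu(A)}{N(A)^{1/2}}$$
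is at most $2\{\log S(2n)+\log(4/\delta)\}^{1/2}$ with probability at least $1-\delta$. Positivity sets of a finite-dimensional function space form a VC class (Dudley, 1978), so $\log S(2n)=O(\log^2n)$ for $\mathcal A_n$. Taking $\delta=n^{-2}$ proves (S.1).

It follows that $N(U>t)\le2\nu(U>t)+C\log^2n$. This gives (S.2) for $t\le\log n+3\Lambda$, and the count is zero for larger $t$. □

We fix a sample path on which Lemma S.1 holds, and take $n$ large. The rest of the argument is deterministic.

### S.2 Structure of a single cluster

**Lemma S.2 (Cost bound).** *The inequality $\Phi\le U+CL(U)$ holds at every $(y,w)$ with $U(y,w)\le\log n-4\Lambda$, and at every sample point.*

***Proof of Lemma S.2.*** For $0<w<w'$, the Cauchy–Schwarz inequality applied to each $c_k$ gives
$$\Phi(y,w)\le\Phi(y',w')+\frac{ww'}{w'-w}(y-y')^2 .\tag{S.3}$$

Let $t=U(y,w)\le\log n-4\Lambda$ and $\tau=2+t_+$. Consider the box $B=[y,y+1/\tau]\times[w+1,w+2]$. Both $w$ and $|V'|$ are $O(\tau)$ there, so $\nu(B)\ge cne^{-t}/\tau\ge c\log^3n$. By (S.1), $N(B)\ge\nu(B)/2$.

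Lemma 3.1(c), with $x=y$, now gives a sample point in $B$ at which $\Phi\le t+\log\tau+C$. Inequality (S.3) transfers this bound to $(y,w)$ at a cost of $O(1)$.

For a sample point with $U_i>\log n-4\Lambda$, use Lemma 3.1(c) with $S=\{i\}$ and $x=y_i$. □

**Lemma S.3 (Size, location and mean weight).** *Every cluster satisfies*
$$\ell_k=V(\mu_k)+w_k+O(L_k),\qquad|V'(\mu_k)|\le C(1+w_k).\tag{S.4}$$
*If $\ell_k$ exceeds a suitable constant, then $c\ell_k^\gamma\le w_k\le C\ell_k$. Moreover, for every $p\geq1$, the members outside*
$$Q_k=\{(y,w):|y-\mu_k|\le w_k^{-1/3},\ |w/w_k-1|\le w_k^{-1/3}\}$$
*then contribute $O(w_k^{-p})$ to $\langle(1+|y|+W)^p\rangle_k$.*

***Proof of Lemma S.3.*** For a member $i$, put $\xi_i=y_i-\mu_k$ and $\Delta_i=L_k+|U_i-\ell_k|$. Lemmas 3.1(b) and S.2 give $W_i\xi_i^2+\ell_k\le U_i+CL(U_i)$. Hence
$$U_i\ge\ell_k-CL_k,\qquad W_i\xi_i^2\le C\Delta_i .\tag{S.5}$$
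By (S.2), the fraction of members with $U_i>\ell_k+t$ is at most $C(2+\ell_k+t)^5e^{-t}$. In particular, $\langle\Delta\rangle_k=O(L_k)$.

We claim that
$$|V'(y_i)|\le C(W_i+\Delta_i).\tag{S.6}$$
Write $r_i=|V'(y_i)|$. We may assume that $|y_i|$ is large and $W_i\le r_i/4$. For $y'=y_i-\operatorname{sgn}(y_i)$, we have $V(y')\le V(y_i)-7r_i/8$, so $U(y',2W_i)\le U_i-r_i/2$. This is at most $\log n-4\Lambda$, because $U_i\le\log n+3\Lambda$ and $r_i\ge cU_i^\gamma$. Lemma S.2 and (S.3) give
$$\ell_k\le\Phi(\zeta_i)\le V(y')+4W_i+CL(U_i)\le U_i-r_i/8+C\Delta_i,$$
which proves (S.6).

Suppose first that $\ell_k$ is at most a given constant. Then $\langle(1+|y|+W)^2\rangle_k$ is bounded. Also, $w_k$ is bounded away from zero, by (S.1) for the sets $\{w\le\varepsilon\}$. So $\mu_k$ and $w_k$ are bounded, and (S.4) holds.

Now let $\ell_k$ be large, and call a member *regular* if $\Delta_i\le L_k^2$. By the tail bound above, the other members contribute $O(\ell_k^{-p})$ to $\langle(\ell_k+\Delta)^p\rangle_k$ for every $p$. Since $|y_i|+W_i\le C(\ell_k+\Delta_i)$, they are negligible in all the averages below.

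A regular member has $U_i\ge\ell_k/2$, so $W_i+|V'(y_i)|\ge c\ell_k^\gamma$. By (S.6), $W_i\ge c\ell_k^\gamma$ and $|V'(y_i)|\le CW_i$. By (S.5), $|\xi_i|\le CL_kW_i^{-1/2}\le1$. Put $v=\ell_k-V(\mu_k)$. Taylor's formula, (2.2) and (S.5) give
$$W_i=v-V'(\mu_k)\xi_i+O(\Delta_i),\qquad|V'(\mu_k)|\le CW_i .\tag{S.7}$$
Thus $W_i=v\{1+O(L_kv^{-1/2})\}$ for regular members, and $|V'(\mu_k)|\le Cv$.

Multiply the first relation in (S.7) by $\xi_i$ and average. Lemma 3.1(a) and (S.5) give $v\langle\xi\rangle_k=O(L_k)$. Averaging (S.7) itself then gives $w_k=v+O(L_k)$. This proves (S.4) and the bounds on $w_k$, and it places all regular members in $Q_k$. □

### S.3 Centroids in a bounded interval

The next lemma controls the center and the extreme ends of the sample, where the lattice description does not apply.

**Lemma S.4 (No crowding).** *Uniformly over intervals of length one, the number of centroids in the interval is $O(\Lambda)$.*

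***Proof of Lemma S.4.*** If $|\mu_j-\mu_k|\le1/2$, then (3.1) gives $w_j/4\ge\ell_j-\ell_k$. By (S.4) and (2.2),
$$w_j\le C(w_k+\Lambda).\tag{S.8}$$

We claim that there is $\eta\in(0,1/2]$ such that, for large $n$, no centroid $\mu_k$ has centroids on both sides at distances in $[\Lambda w_k^{-1/2},\eta]$.

Suppose not. Along a subsequence, there are then centroids $\mu_k+\xi_\pm$ with $\xi_-<0<\xi_+$, $\xi_\pm\to0$ and $w\xi_\pm^2\ge\Lambda^2$, where $w=w_k$. The ratio $\chi=V'(\mu_k)/w$ is bounded, and $V''=o(w)$ at bounded distance from $\mu_k$.

Apply Lemma S.2 at $(\mu_k,w-\Lambda^{3/2})$, which is allowed by (S.4). We obtain a cluster $j$ such that, with $s=\mu_k-\mu_j$,
$$(w-\Lambda^{3/2})s^2+\ell_j\le\ell_k-\Lambda^{3/2}+C\Lambda .$$
Since $ws^2+\ell_j\ge\ell_k$, we have $s^2\ge1-o(1)$. By (2.2) and (S.4), $\ell_k-\ell_j\le Cw(1+|s|)$, so $s$ is bounded. Therefore $\ell_k-\ell_j\ge ws^2-O(\Lambda^{3/2})$, and (S.4) yields
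$$0\le w_j/w\le1-s^2+\chi s+o(1).\tag{S.9}$$

Let $k'$ be either of the two nearby clusters, with offset $\xi$, and write $\ell_{k'}-\ell_k=\tau w\xi^2$. By (3.1) and (S.8), $-1\le\tau\le w_{k'}/w\le C$. By (S.4),
$$w_{k'}/w=1-\chi\xi+\tau\xi^2+o(\xi^2),$$
so $\tau\le1+o(1)$. Substitute these relations into $w_{k'}(s+\xi)^2\ge\ell_{k'}-\ell_j$, and use $\tau(s^2-1)\le s^2-1+o(1)$. The result is
$$\xi s(2-\chi s)+\xi^2(s^2-2\chi s)\ge-o(\xi^2).$$
Choose $\xi\in\{\xi_-,\xi_+\}$ so that the first term is nonpositive. Dividing by $|\xi|$ shows that $\chi s\to2$. Dividing by $\xi^2$ then shows that $s^2\ge4-o(1)$. This contradicts (S.9) and proves the claim.

Now take an interval of length $\eta$, and let $\bar w$ be the largest $w_k$ among its clusters. By (3.1), its centroids are at least $(\rho_0/\bar w)^{1/2}$ apart. If $\bar w\le\Lambda^2$, there are $O(\Lambda)$ of them. Otherwise, (S.8) shows that all of them have $w_k\ge c\bar w$. By the claim, each is then within $C\Lambda\bar w^{-1/2}$ of the leftmost or the rightmost one, and again there are $O(\Lambda)$. □

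### S.4 Convergence to the lattice

Consider any subsequence of sample sizes, with locations $a=a_n$ such that $a\to\infty$ and $R_n^+-a\to\infty$. Put $r=V'(a)$ and
$$(m_k,u_k)=(\mu_k-a,\ w_k/r).$$
By convexity of $V$ in the tail,
$$\{\log n-V(a)\}/r\to\infty,\qquad\log n-V(a)\ge c(\log n)^\gamma .\tag{S.10}$$

Pass to a further subsequence along which the sets $\{(m_k,u_k)\}_k$ converge to a closed set $X\subset\mathbb R^2$ in the Kuratowski sense. This means that every point of $X$ is a limit of points from these sets, and every limit point of such points lies in $X$.

**Lemma S.5 (Local limit).** *The set $X$ is a lattice as in Theorem 3.1. Moreover, $u_k$ is bounded along any sequence of clusters with $m_k$ bounded.*

***Proof of Lemma S.5.*** By (S.4), $u_k\ge c$ eventually whenever $m_k$ is bounded. If $(m_k,u_k)$ is bounded, then $L_k=O(\log a)=o(r)$, so
$$\ell_k=V(a)+r\{m_k+u_k+o(1)\}.\tag{S.11}$$
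Dividing (3.1) by $r$ gives (P).

Let $(x,v)$ range over a compact subset of $\mathbb R\times(0,\infty)$, and let $k$ minimize $c_k(a+x,rv)$. Lemma S.2 applies by (S.10). It gives $\ell_k\le V(a)+O(r)$, and hence $L_k=o(r)$. Combining Lemma S.2, (S.4) and the tangent inequality at $a$, we obtain
$$v(x-m_k)^2+m_k+u_k\le x+v+o(1).\tag{S.12}$$
This keeps $(m_k,u_k)$ bounded, and it gives (C) in the limit. Theorem 3.1 now identifies $X$.

Finally, suppose $m_k$ is bounded. Since $1/\sqrt2<3/4$, some cluster $j$ with bounded $(m_j,u_j)$ has $|m_j-m_k|\le3/4$. Lemma S.3 gives $L_k=o(w_k)$, so
$$\tfrac9{16}w_k\ge\ell_k-\ell_j=(1+o(1))w_k+O(r).$$
Hence $w_k=O(r)$. □

### S.5 One cluster at each lattice point

Convergence of sets still allows several centroids to approach the same lattice point. Excluding this requires control of the costs to within $o(1)$, rather than $o(r)$.

**Lemma S.6 (No multiple points).** *For each $(m,1/\sqrt2)\in X$, eventually exactly one cluster has $|m_k-m|\le1/2$.*

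***Proof of Lemma S.6.*** Let $G$ be the set of these clusters, and let $G'$ be the corresponding set at $m-\sqrt2$. By Lemma S.5, both are eventually nonempty, and their points converge uniformly to the two lattice points. Put $\omega=r/\sqrt2$. For distinct $j,k$ in the same group, (3.1) gives
$$|\ell_j-\ell_k|+\rho_0\le2\omega(\mu_j-\mu_k)^2 .\tag{S.13}$$

Suppose $|G|\ge2$ along a subsequence. Let $\delta$ be the distance between its extreme centroids, so that $\delta\to0$ and $\omega\delta^2\ge c$. We show that one of the two extreme clusters violates Lemma 3.1(d).

*Step 1: choosing the cluster.* Let $o$ be the rightmost cluster of $G'$. For $k\in G$, put $s_k=\mu_k-\mu_o$. Then $s_k\to\sqrt2$ and $\ell_k-\ell_o\sim2\omega$. For $y$ near $\mu_k$,
$$c_o-c_k=\sigma_k(y)\{w-b_k(y)\},$$
where
$$\sigma_k(y)=s_k\{s_k+2(y-\mu_k)\},\qquad b_k(y)=\frac{\ell_k-\ell_o}{\sigma_k(y)} .$$

Put $\psi_k=V+b_k$ and
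$$g_k=\psi_k'(\mu_k)=V'(\mu_k)-2(\ell_k-\ell_o)/s_k^3=o(\omega).$$
By (S.13) and $V''=o(\omega)$, the value of $g_k$ at the rightmost cluster of $G$ exceeds its value at the leftmost by $(3+o(1))\omega\delta$. We may therefore fix an extreme cluster $k$ such that $g=g_k$ has the sign of $d_j=\mu_k-\mu_j$ for all $j\in G\setminus\{k\}$, and
$$|g|\ge(3/2-o(1))\,\omega\delta\ge c\sqrt\omega .\tag{S.14}$$

*Step 2: replacing averages by integrals.* Introduce the coordinates $x=g(y-\mu_k)$ and $h=w-b_k(y)$. Let
$$Q=\{(y,w):|y-\mu_k|\le\eta,\ |w-\omega|\le\eta\omega\}.$$
Here $\eta\to0$ so slowly that $Q\supset Q_k$, $\delta=o(\eta)$ and $b_k(\mu_k)-\omega=o(\eta\omega)$. By (S.14), $Q$ eventually contains every bounded subset of the $(x,h)$ plane.

On $Q$, we have $\psi_k''=(4+o(1))\omega$. The density of $\zeta_1$ there, in the new coordinates, is therefore proportional to $e^{-\Psi(x)-h}$, where uniformly
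$$\Psi(x)=x+(1+o(1))\theta_nx^2\ge x,\qquad\theta_n=2\omega/g^2\le C .$$
Pass to a subsequence with $\theta_n\to\theta\ge0$.

On $Q$, only clusters in $G\cup\{o\}$ attain $\Phi$. To see this, let $p=(m,1/\sqrt2)$ and $q=p+(i\sqrt2,0)$ with $i\in\mathbb Z$. Then $F_q(p)=\sqrt2\,i(i+1)$, so (S.12) leaves only $G\cup G'$. For $j\in G'\setminus\{o\}$, (S.13) gives
$$c_j-c_o=w(\mu_o-\mu_j)(2y-\mu_o-\mu_j)+\ell_j-\ell_o>0 .$$
By Lemma 3.1(b), the members of cluster $k$ in $Q$ are thus exactly the sample points in
$$A=\{\zeta\in Q:c_k(\zeta)\le c_j(\zeta)\text{ for all }j\in G\cup\{o\}\}.$$

Write $\mathbb E_A$ for expectation given $\zeta_1\in A$. Let $\varphi$ be a polynomial of degree at most three in $(y,w)$, or the minimum of two such polynomials, with coefficients $O(\omega^C)$. Then
$$\langle\varphi\rangle_k=\mathbb E_A\varphi+o(1).$$
Indeed, members outside $Q$ are negligible by Lemma S.3. On $Q$, we have $|\varphi|\le\omega^C\le(\log n)^C$. The sets $A\cap\{\varphi>t\}$ belong to $\mathcal A_n$ by Lemma S.4. Integrating (S.1) over $t$ leaves an error $O\{(\log n)^Cn_k^{-1/2}\}$. This vanishes because $\log n_k\ge c(\log n)^\gamma$, by (S.10) and (S.11).

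Apply this to $\varphi=wx/\omega$ and to $\varphi=\min(c_o-c_k,c_j-c_k)$. Parts (a) and (d) of Lemma 3.1 become
$$|\mathbb E_Ax|\le o(1)\,(1+\mathbb E_A|x|),\tag{S.15}$$
$$\mathbb E_A\min(c_o-c_k,\ c_j-c_k)\ge1-o(1)\qquad(j\in G\setminus\{k\}).\tag{S.16}$$

*Step 3: the shape of $A$.* For $j\in G\setminus\{k\}$, we can write
$$c_j-c_k=\frac{2wd_j}{g}(x+\beta_j+\varepsilon_j),$$
where
$$\beta_j=\frac{gd_j}2+\frac{g(\ell_j-\ell_k)}{2d_j\,b_k(\mu_k)},\qquad\varepsilon_j=\frac{g(\ell_j-\ell_k)}{2d_j}\left(\frac1w-\frac1{b_k(\mu_k)}\right).$$
On $Q$, we have $|w-b_k(\mu_k)|\le|h|+C\omega|x|/|g|$. Together with (S.13), this gives $|\beta_j|\le C|g|\delta$ and $|\varepsilon_j|\le C\delta(|x|+|h|)$.

Let $\beta=\min_j\beta_j$, attained at $j^*$. Then $\theta_n|\beta|\le C$ by (S.14). Within $Q\cap\{h\ge0\}$,
$$\{x+\beta\ge C\delta(|x|+h)\}\subset A\subset\{x+\beta\ge-C\delta(|x|+h)\}.\tag{S.17}$$
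We show that $\beta$ is bounded.

Suppose $\beta\to-\infty$ along a subsequence. On $A\cap\{x\le1\}$, (S.17) forces $h\ge c(|\beta|+|x|)/\delta$. The integral of $(1+|x|)e^{-\Psi-h}$ over that set is thus $O(e^{-c|\beta|/\delta})$. On the other hand, $A$ contains $[2|\beta|,2|\beta|+1]\times[0,1]$, where $e^{-\Psi-h}\ge e^{-C|\beta|}$. Hence $\mathbb E_A[(1+|x|)\mathbf 1_{\{x\le1\}}]\to0$, which contradicts (S.15).

Suppose instead that $\beta\to+\infty$. Put $I_\pm=\int_Ax_\pm e^{-\Psi-h}\,dx\,dh$, where $x_\pm$ are the positive and negative parts of $x$. Dominated convergence gives $I_+\to\int_0^\infty xe^{-x-\theta x^2}dx$. Since $\int_Ae^{-\Psi-h}\le C+I_++I_-$, (S.15) implies $I_--I_+\to0$. But Fatou's lemma gives $\liminf I_-\ge\int_0^\infty xe^{x-\theta x^2}dx$, which is strictly larger than the limit of $I_+$.

*Step 4: deleting the cluster lowers the objective.* Pass to a subsequence with $\beta\to\beta_\infty\in\mathbb R$. On $A$, we have $x_-\le C+h/2$ and $e^{-\Psi-h}\le Ce^{-x_+-h/2}$. By dominated convergence, the law of $(x,h)$ under $\mathbb E_A$ converges, together with its moments.

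In the limit, $h$ is standard Exponential and independent of $x$. The density of $x$ is proportional to $e^{-x-\theta x^2}$ on $[-\beta_\infty,\infty)$, and $\mathbb Ex=0$ by (S.15). Integration by parts gives
$$1=\mathbb E[(x+\beta_\infty)(1+2\theta x)]=\beta_\infty+2\theta\,\mathbb Ex^2 .$$
Hence $\mathbb E(x+\beta_\infty)=\beta_\infty\le1$.

Finally, $\sigma_k(y)\to2$ on $Q$, and $2wd_{j^*}/g\le4/3+o(1)$ by (S.14). For $j=j^*$, the limit superior of the left side of (S.16) is therefore at most
$$\mathbb E\min\left\{2h,\tfrac43(x+\beta_\infty)\right\}=2\,\mathbb E\left[1-e^{-2(x+\beta_\infty)/3}\right]\le2(1-e^{-2/3})<1 .$$
The last two steps use Jensen's inequality and $2/3<\log2$. This contradicts (S.16). □

### S.6 Proofs of the main theorems

***Proof of Theorem 4.1.*** Suppose the conclusion fails for some $\epsilon$ and every $M$. After reflecting the data if necessary, we obtain a subsequence of minimizers that violate (a), (b) or (c) at locations $a_n$ with $a_n\to\infty$ and $R_n^+-a_n\to\infty$.

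By Lemmas S.5 and S.6, along a further subsequence, the clusters at bounded distance from $a_n$ converge one-to-one to the points of a lattice $(m_0+\sqrt2\,\mathbb Z)\times\{1/\sqrt2\}$. Together with (S.11), this gives (a), (b) and (c) at $a_n$, a contradiction. Undoing the rescaling of Section 3 gives the statement for general $\lambda_2$. □

***Proof of Theorem 4.2.*** By Lemma S.1, all observations, and hence all centroids, eventually lie in $[R_n^--1,R_n^++1]$. The expected number of observations above $R_n^+-1$ is at least $\exp\{c(\log n)^\gamma\}$, and likewise below $R_n^-+1$. By (S.1), the sample range is therefore $R_n^+-R_n^-+O(1)$.

Fix $\epsilon\in(0,1)$ and take $M$ from Theorem 4.1. Up to a bounded error, the number of centroids in $J_n$ lies between
$$\frac{R_n^+-R_n^-}{\sqrt2+\epsilon}\qquad\text{and}\qquad\frac{R_n^+-R_n^-}{\sqrt2-\epsilon}.$$
The remaining centroids lie in three intervals of bounded length, so Lemma S.4 bounds their number by $O(\log\log n)$. This is negligible compared with $R_n^+-R_n^-\asymp(\log n)^{1/\alpha}$. Let $\epsilon\to0$ and undo the rescaling. □
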